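# Sharp Thresholds for Uniform Block Sparse Recovery with Long Blocks, over All Dictionaries and All Inner Norms

Claude

*Autonomous unpublished manuscript*

Abstract—**Mixed norm recovery measures each block by an inner norm and adds the q-th powers of the results, 0 < q ≤ 1. We ask how few measurements recover every representation with s active blocks, among K ≥ 2s blocks of length d, when the dictionary and the inner norms may be designed together. For fixed q we show that the answer is (1+o(1)) c_q(K/s) sd, with an explicit function c_q, when s and d/ln(K/s) tend to infinity. A Gaussian dictionary with the Euclidean norm attains this number, so in this regime no other design saves a constant fraction of the measurements. The lower bound holds for every block length, and as s grows, recovery below it fails for some representation on almost every support. For convex programs we prove that every finite block-separable convex penalty needs at least d[4s(1−s/K) − 22√(s ln s)] measurements when s ≥ 2. For 1 ≪ s ≪ K, this is twice what block spark requires.**

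Keywords. Block-sparsity, Mixed norms, Block Null Space Property (BNSP), Block Spark, Block Rescaling Principle (BRP), John ellipsoid.

## I. Introduction

In source localization, multi-band sampling and many other inverse problems, the unknowns come in groups and few groups are active [1]–[3]. The model is

$$y=\Phi\beta,\qquad \Phi\in\mathbb R^{m\times Kd},\tag{1}$$

where $\beta$ consists of blocks $\beta[1],\dots,\beta[K]\in\mathbb R^d$, at most $s$ of which are nonzero. Such a vector is called *block $s$-sparse*. For $K\ge2s$, all these vectors are identifiable exactly when the block spark of $\Phi$, the least number of active blocks in a nonzero kernel vector, exceeds $2s$. This is possible if and only if $m\ge2sd$.

In practice the count of active blocks is replaced by a mixed norm. Afdideh, Phlypo and Jutten [1] gave recovery conditions for the whole family $\ell_{p_1,p_2}$ with $p_1\ge1$ and $p_2\le1$, in place of the usual $\ell_{2,1}$. Arbitrary block norms appear in [4], and norms that depend on the dictionary in [5]. We cover all of these, for positive outer exponents, by the problem

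$$\min_\beta\ F(\beta)=\sum_{k=1}^K\|\beta[k]\|_{(k)}^{\,q}\quad s.t.\quad y=\Phi\beta,\tag{2}$$

where $0<q\le1$ and each $\|\cdot\|_{(k)}$ is any norm on $\mathbb R^d$. The $\ell_{p_1,p_2}$ problem has $\|\cdot\|_{(k)}=\|\cdot\|_{p_1}$ and $q=p_2$.

This generality raises a question. Can a non-Euclidean inner norm, with a dictionary built for it, recover from fewer measurements than any Euclidean design? Could it even make a convex program reach the spark bound $2sd$?

Earlier results leave this open. Different inner norms succeed on different signals [6], [7]. The optimal regularizers of [8] are defined by criteria that do not depend on the dictionary. For Gaussian dictionaries, long blocks and the $\ell_{2,1}$ norm, about $4sd(1-s/K)$ measurements suffice [9], [10]. The lower bounds for all dictionaries in [11], [12] concern the Euclidean inner norm and give the order $sd+s\ln(K/s)$, but no sharp constant. Transferring such bounds by equivalence of norms costs a distortion of up to $\sqrt d$, which is useless for long blocks.

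In this paper we determine the joint optimum for long blocks. Let $m^\star$ be the least $m$ for which some dictionary and some inner norms make (2) recover every block $s$-sparse vector. For fixed $q$ and $K\ge2s$, if $s\to\infty$ and $d/\ln(K/s)\to\infty$, then

$$m^\star=(1+o(1))\,sd\max_{1\le u\le K/s-1}\frac{(u^{1/q}+u)^2}{u^{2/q}+u},\tag{3}$$

and the Euclidean norm attains this value. The main contribution is the lower bound (Theorem 1). It assumes nothing about the dictionary, the norms or $d$, and it applies to almost every support. Theorem 2 gives the matching upper bound by the method of [10]. Theorem 3 extends the lower bound to all finite block-separable convex penalties. These results compare the best designs. They do not say that the Euclidean norm is best for each individual dictionary.

The proof builds a random kernel vector whose $k$-th block is multiplied by a prescribed scalar when $k$ enters the support. All norms respond to a scalar in the same way, so one construction defeats all of them.

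## II. Block Sparsity with Arbitrary Inner Norms

For a set $T$ of block indices, $x_T$ agrees with $x$ on $T$ and vanishes elsewhere. The Frobenius norm is $\|\cdot\|_F$. Columns need not be normalized, since scalings can be absorbed in the inner norms.

**Definition 1.** *The* **Kernel Concentration** *on $T$ is*

$$P(T,\Phi)=\max_{x\in\ker\Phi,\ x\ne0}\frac{F(x_T)}{F(x)},$$

*with $P=0$ if the kernel is trivial.*

This is the quantity in the Block Null Space Property of [1], which goes back to [13]. Every vector supported on $T$ is the unique solution of (2) if and only if $P(T,\Phi)<1/2$. Indeed, subadditivity gives $F(\beta+x)\ge F(\beta)-F(x_T)+F(x_{T^c})$ for $\beta$ supported on $T$. Conversely, $x_T$ and $-x_{T^c}$ have the same measurements when $x\in\ker\Phi$. Levels below $1/2$ govern stable recovery, so we treat a general level $\theta$, and always write $\rho=\theta/(1-\theta)$.

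**Definition 2.** *For $0<\theta\le1/2$ and $\kappa\ge1/\theta$, the* **Measurement Threshold** *is*

$$c_{q,\theta}(\kappa)=\max_{1/\rho\le u\le\kappa-1}R\big((\rho u)^{1/q},u\big),\qquad R(H,u)=\frac{(H+u)^2}{H^2+u}.$$

*We write $c_q=c_{q,1/2}$, which is the maximum in (3).*

The function $R$ decreases in $H$ for $H\ge1$, and

$$R(H,u)\le\min\{1+u,\ (1+u/H)^2\}.\tag{4}$$

The threshold is nondecreasing in $\kappa$. Taking $u=1/\rho$ and using (4) gives

$$2\le1/\theta\le c_{q,\theta}(\kappa)\le1/\theta^2.$$

For $\kappa>2$ we have $c_q(\kappa)>2$, because $\ln R(u^{1/q},u)$ has derivative $1/2$ at $u=1$. Table I lists some values. Its last row follows from (4), by treating $H\le4$ and $H\ge4$ separately.

TABLE I. VALUES OF THE MEASUREMENT THRESHOLD

| Case | Threshold |
|---|---|
| $q=1$, general $\theta$ | $(\kappa-1)/\big(\theta^2(\kappa-1)+(1-\theta)^2\big)$ |
| $q=1$, $\theta=1/2$ | $4(1-1/\kappa)$ |
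| $q=1/2$, $\theta=1/2$, $\kappa\ge2.37$ | $1+2/\sqrt3\approx2.155$ |
| $q\to0$, $\theta=1/2$ | $2$, the block spark value |

We will twice use Hölder's inequality in the form

$$\int f\le\Big(\int f^q\Big)^{\frac1{2-q}}\Big(\int f^2\Big)^{\frac{1-q}{2-q}},\qquad f\ge0.\tag{5}$$

### A. Block Rescaling Principle and Kernel Concentration on Random Supports

In this subsection the dictionary has $m$ rows and $L$ blocks, since the results will be applied to sub-dictionaries. We first choose coordinates adapted to the inner norms.

**Lemma 1.** *For every norm $\|\cdot\|$ on $\mathbb R^d$, after a linear change of coordinates there is a finitely supported random vector $h$ with $\mathbb Eh=0$ and $\mathbb Ehh^\top=I_d/d$, all of whose values satisfy*

$$\langle h,v\rangle\le\|v\|\le\|v\|_2,\qquad\forall v\in\mathbb R^d.\tag{6}$$

*Proof.* Make the Euclidean ball the ellipsoid of largest volume inside the unit ball of $\|\cdot\|$. This gives the second inequality. John's theorem [14, Lecture 3] provides vectors $v_i$ on both unit spheres and weights $c_i>0$ with $\sum_ic_iv_iv_i^\top=I_d$. Taking traces gives $\sum_ic_i=d$. A hyperplane supporting the larger ball at $v_i$ also supports the Euclidean ball there, so $|\langle v_i,v\rangle|\le\|v\|$. Let $h$ take each of the values $\pm v_i$ with probability $c_i/(2d)$. □

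The next construction involves no inner norm. For $b\in\{0,1\}^L$, let $\Pi(b)$ be the orthogonal projector onto

$$N_b=\{x\in\ker\Phi:\ x[k]=0\text{ whenever }b_k=0\}.$$

We interpolate these projectors by a polynomial that is affine in each variable:

$$X(t)=\sum_{b\in\{0,1\}^L}\Pi(b)\prod_{k:\,b_k=1}t_k\prod_{k:\,b_k=0}(1-t_k),\qquad t\in\mathbb R^L.\tag{7}$$

It will be evaluated outside the cube $[0,1]^L$.

**Lemma 2. (BRP)** *For every $t$ we have $\Phi X(t)=0$. The $k$-th block row of $X(t)$ equals $t_kZ_k(t)$, where $Z_k(t)$ does not depend on $t_k$. If the $t_k$ are independent with $\mathbb Et_k=\mathbb Et_k^2=\gamma\in(0,1]$, then*

$$\sum_k\mathbb E\|Z_k(t)\|_F^2\le Ld,\qquad\mathbb E\operatorname{tr}X(t)\ge\gamma Ld-m,\qquad\operatorname{Var}\operatorname{tr}X(t)\le\gamma Ld^2.\tag{8}$$

*Proof.* Each $\Pi(b)$ maps into $\ker\Phi$. Its $k$-th block row vanishes when $b_k=0$, so only terms with the factor $t_k$ contribute to that row of (7). This proves the first two claims.

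A product of two entries of $X(t)$ has degree at most two in each variable. Its expectation therefore depends only on the first two moments of the $t_k$. So the mean and variance of $\operatorname{tr}X$, and the mean of $\|X\|_F^2$, are unchanged if $t$ is replaced by a vector $b$ of independent Bernoulli($\gamma$) variables. For such a vector, $X(b)=\Pi(b)$ and

$$\operatorname{tr}\Pi(b)=\|\Pi(b)\|_F^2=\dim N_b,\qquad d\sum_kb_k-m\le\dim N_b\le d\sum_kb_k.$$

This gives the second bound in (8). It also gives the first, because $\mathbb E\|X(t)\|_F^2=\gamma\sum_k\mathbb E\|Z_k(t)\|_F^2$ by independence. Changing one $b_k$ changes $\dim N_b$ by at most $d$. The Efron–Stein inequality then bounds the variance by $L\gamma(1-\gamma)d^2$. □

Matching two moments of a multi-affine polynomial is the elementary step behind invariance principles and biased Fourier analysis [15], [16]. A related passage from errors to erasures is used in quantum decoding [17], [18]. Here it turns kernel vectors with erased blocks, which exist by counting dimensions, into kernel vectors with amplified blocks.

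**Lemma 3.** *Take any inner norms, $0<q\le1$ and $0<\theta<1$, and let $\mathcal G=\{T:P(T,\Phi)\le\theta\}$. Let $u>0$, and let the random set $T$ contain each index independently with probability $\pi=1/(1+u)$. Put*

$$\mathcal I=\sum_{k=1}^L\Pr\big(T\setminus\{k\}\in\mathcal G,\ T\cup\{k\}\notin\mathcal G\big).$$

*Let $H\ge1$ satisfy $\lambda:=H^q/(\rho u)>1$. Then, with $R=R(H,u)$ and $\mu=\pi LR$,*

$$\Pr(T\in\mathcal G)\Big(\mu-\frac md\Big)\le\frac{\lambda}{\lambda-1}\,R\sqrt{L\mathcal I}+\sqrt\mu.\tag{9}$$

*Proof.* Apply Lemma 1 in each block. This multiplies the blocks of $\Phi$ by invertible matrices and changes neither $m$ nor $\mathcal G$. Let $h\in\mathbb R^{Ld}$ have blocks $h[k]$ drawn as in that lemma, independently of each other and of $T$. Then $\mathbb Ehh^\top=I_{Ld}/d$.

*Step 1: a random kernel vector.* Put $a=(H+u)/(H^2+u)$. Let $t_k=aH$ for $k\in T$, and $t_k=a$ otherwise. Direct calculation gives

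$$\mathbb Et_k=\mathbb Et_k^2=\pi R=:\gamma,\qquad0<t_k\le R,$$

and $\gamma\le1$ by (4). Let $x=X(t)h$ and $z_k=Z_k(t)h$. By Lemma 2, $x\in\ker\Phi$ and $x[k]=t_kz_k$, where $z_k$ is a function of $h$ and $T\setminus\{k\}$. By (6) and (8),

$$\sum_k\mathbb E\|z_k\|_{(k)}^2\le\sum_k\mathbb E\|z_k\|_2^2=\frac1d\sum_k\mathbb E\|Z_k\|_F^2\le L.\tag{10}$$

*Step 2: the vector is small when $T\in\mathcal G$.* Let $G$, $G_k^+$ and $G_k^-$ be the indicators that $T$, $T\cup\{k\}$ and $T\setminus\{k\}$, respectively, belong to $\mathcal G$. The family $\mathcal G$ is closed under taking subsets, so $G_k^+\le G\le G_k^-$. Put

$$w_k=\|z_k\|_{(k)}^q,\qquad A^\pm=\sum_k\mathbb E[w_kG_k^\pm].$$

When $G=1$ we have $F(x_T)\le\rho F(x_{T^c})$, that is,

$$H^q\sum_{k\in T}w_k\le\rho\sum_{k\notin T}w_k.$$

Multiply by $G$ and take expectations. The triple $(w_k,G_k^+,G_k^-)$ is independent of the event $k\in T$, so

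$$\pi H^qA^+\le\rho(1-\pi)A^-.$$

This says $A^+\le A^-/\lambda$. Hölder's inequality and (10) now give

$$\Big(1-\frac1\lambda\Big)A^-\le A^--A^+=\sum_k\mathbb E\big[w_k(G_k^--G_k^+)\big]\le L^{q/2}\,\mathcal I^{1-q/2}.$$

Apply (5) to $f=G\|z_k\|_{(k)}$, with $\sum_k\mathbb E$ as the integral. Since $G\le G_k^-$ and $1/(2-q)\le1$, we obtain

$$\sum_k\mathbb E\big[G\|z_k\|_{(k)}\big]\le(A^-)^{\frac1{2-q}}L^{\frac{1-q}{2-q}}\le\frac\lambda{\lambda-1}\sqrt{L\mathcal I}.\tag{11}$$

*Step 3: the trace bounds it from below.* Averaging over $h$ and using (6),

$$\frac1d\mathbb E[G\operatorname{tr}X]=\mathbb E[G\langle h,x\rangle]=\sum_k\mathbb E\big[Gt_k\langle h[k],z_k\rangle\big]\le R\sum_k\mathbb E\big[G\|z_k\|_{(k)}\big].$$

On the other hand, $\gamma L=\mu$, so (8) and the Cauchy–Schwarz inequality give

$$\frac1d\mathbb E[G\operatorname{tr}X]\ge\Pr(T\in\mathcal G)\Big(\mu-\frac md\Big)-\sqrt\mu.$$

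Combining the last two displays with (11) proves (9). □

The block length enters (9) only through $m/d$. No factor $\sqrt d$ is lost, because the norm is bounded from below by the functionals $h[k]$, which are isotropic on average.

### B. Necessary Block-Sparse Recovery Condition using Block Null Space Property

A family closed under subsets has a small boundary $\mathcal I$. This turns Lemma 3 into a statement about almost every support.

**Theorem 1.** *Let $0<q\le1$, $0<\theta\le1/2$ and $0<\varepsilon<1$. There is a constant $C=C(q,\theta,\varepsilon)$ with the following property. Let $s,d\ge1$, $K\ge s/\theta$ and*

$$m\le(1-\varepsilon)\,c_{q,\theta}(K/s)\,sd.$$

*Then, for every $\Phi\in\mathbb R^{m\times Kd}$ and all inner norms, the fraction of sets $T$ of size $s$ with $P(T,\Phi)\le\theta$ is at most $Cs^{-1/4}$.*

*Proof.* Write $c=c_{q,\theta}(K/s)$. All constants below depend only on $q,\theta,\varepsilon$.

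*Parameters.* The threshold is nondecreasing and bounded in $\kappa$. Hence there is a constant $U$ such that some $u_*\in[1/\rho,\min\{U,K/s-1\}]$ satisfies

$$R\big((\rho u_*)^{1/q},u_*\big)\ge(1-\varepsilon/4)c.$$

Set $L=s+\lceil u_*s\rceil\le K$ and $u=L/s-1\in[u_*,u_*+1/s]$. The map $(\lambda,v)\mapsto R((\lambda\rho v)^{1/q},v)$ is uniformly continuous on $[1,2]\times[1/\rho,U+1]$. So there are constants $\lambda>1$ and $s_0$ such that, for $s\ge s_0$, the number $H=(\lambda\rho u)^{1/q}\ge1$ satisfies $R=R(H,u)\ge(1-\varepsilon/2)c$. Smaller $s$ are covered by taking $C\ge s_0^{1/4}$.

In Lemma 3 we now have $\pi=s/L\le1/2$ and $\mu=sR$. Since $c\ge2$,

$$\mu-m/d\ge\varepsilon s,\qquad R\le L/s\le U+2.\tag{12}$$

*Reduction to $L$ blocks.* Let $\Phi_J$ be the sub-dictionary on a set $J$ of $L$ blocks. Extending kernel vectors by zero shows that $P(T,\Phi_J)\le P(T,\Phi)$ for $T\subset J$. A uniform $s$-subset of a uniform $J$ is a uniform $s$-subset of all blocks. It therefore suffices to bound, for each $J$, the fraction $\varphi$ of $s$-subsets of $J$ that lie in the family $\mathcal G$ of $\Phi_J$.

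*The terms in (9).* For $j\le s$, a uniform $j$-set can be drawn as a subset of a uniform $s$-set, so it lies in $\mathcal G$ with probability at least $\varphi$. A binomial variable with integer mean $s$ has median $s$ [19]. Thus $\Pr(T\in\mathcal G)\ge\varphi/2$.

For the boundary we use the classical argument for monotone Boolean functions [16]. For each $k$,

$$\mathbb E\big[G(\pi-1_{k\in T})\big]=\pi(1-\pi)\,\mathbb E[G_k^--G_k^+].$$

Summing over $k$ and applying the Cauchy–Schwarz inequality,

$$\mathcal I=\frac{\mathbb E[G(s-|T|)]}{\pi(1-\pi)}\le\frac L{\sqrt{s(1-\pi)}}\le L\sqrt{2/s}.$$

Now (9) and (12) yield

$$\frac{\varphi\varepsilon s}2\le\frac\lambda{\lambda-1}(U+2)^2\,2^{1/4}s^{3/4}+\sqrt{(U+2)s},$$

so $\varphi\le Cs^{-1/4}$. □

At $\theta=1/2$, every support outside this small fraction carries a representation that is not even a minimizer of (2). Smaller levels give an algorithm-independent limit on stable recovery, through an argument of Cohen, Dahmen and DeVore [20].

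**Corollary 1.** *Fix $0<\eta\le1$, let $q=1$, and take any inner norms. Suppose that some map $D:\mathbb R^m\to\mathbb R^{Kd}$ satisfies*

$$F\big(\beta-D(\Phi\beta)\big)\le(1+\eta)\min_{|T|=s}F(\beta_{T^c}),\qquad\forall\beta.$$

*Then $m\ge(2-o(1))(1+1/\eta)^2sd$ as $s\to\infty$ and $K/s\to\infty$, uniformly in $d$ and in the norms.*

*Proof.* Let $x\in\ker\Phi$, $|T|=2s$, and $S\subset T$ with $|S|=s$. The map $D$ is exact on block $s$-sparse vectors, so $D(\Phi x_{S^c})=-x_S$. The hypothesis for $\beta=x_{S^c}$ gives $F(x)\le(1+\eta)F(x_{T^c})$. Hence $P(T,\Phi)\le\theta=\eta/(1+\eta)$ for every $T$ of size $2s$. Apply Theorem 1 with $2s$ in place of $s$, and note that $c_{1,\theta}(\kappa)\to\theta^{-2}$. □

### C. Matching Sufficient Recovery Condition using the Euclidean Inner Norm

The same threshold describes how spread out a concentrated vector can be.

**Lemma 4.** *Let $0<\theta\le1/2$, $K\ge s/\theta$ and $|T|=s$. If $a\in[0,\infty)^K$ satisfies $\sum_Ta_k^q\ge\rho\sum_{T^c}a_k^q$, then*

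$$\|a\|_1^2\le c_{q,\theta}(K/s)\,s\,\|a\|_2^2.$$

*Proof.* If $a$ vanishes outside $T$, this follows from the Cauchy–Schwarz inequality. Otherwise rescale $a$ so that $\sum_{T^c}a_k=\sum_{T^c}a_k^2$, and call this value $us$. The Cauchy–Schwarz inequality gives $u\le K/s-1$, and (5) gives $\sum_{T^c}a_k^q\ge us$.

Let $H$ be the mean of $a$ over $T$. By concavity, $sH^q\ge\sum_Ta_k^q\ge\rho us$. Also $\sum_Ta_k^2\ge sH^2$, so $\|a\|_1^2/\|a\|_2^2\le sR(H,u)$.

If $u\le1/\rho$, then $R(H,u)\le1+u\le1/\theta\le c_{q,\theta}(K/s)$. If $u>1/\rho$, then $H\ge(\rho u)^{1/q}\ge1$, and the claim follows because $R$ decreases in $H$. □

**Theorem 2.** *Let $0<q\le1$, $0<\theta\le1/2$ and $K\ge s/\theta$, and let all inner norms be Euclidean. If $\Phi$ has independent standard Gaussian entries and*

$$m\ge1+c_{q,\theta}(K/s)\,s\Big(\sqrt d+\sqrt{2\ln(K/s)}+2\Big)^2,$$

*then, with probability at least $1-e^{-s}$, we have $P(T,\Phi)<\theta$ for all $T$ with $|T|\le s$.*

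*Proof.* Write $c=c_{q,\theta}(K/s)$ and $\tau=\sqrt{2\ln(K/s)}$. Let $W$ be the set of $x$ with $\|x\|_2=1$ and $F(x_T)\ge\theta F(x)$ for some $T$ of size $s$. We must show that $\ker\Phi$ misses $W$.

Let $g\in\mathbb R^{Kd}$ be standard Gaussian and $w=\mathbb E\sup_{x\in W}\langle g,x\rangle$. Gordon's escape theorem [21, Theorem 9.21] gives, for $r>0$,

$$\Pr\Big(\inf_{x\in W}\|\Phi x\|_2\le\sqrt{m-1}-w-r\Big)\le e^{-r^2/2}.\tag{13}$$

By Lemma 4, $\sum_k\|x[k]\|_2\le\sqrt{cs}$ on $W$. Hence, for $x\in W$,

$$\langle g,x\rangle\le(\sqrt d+\tau)\sqrt{cs}+\Big(\sum_k\big(\|g[k]\|_2-\sqrt d-\tau\big)_+^2\Big)^{1/2}.$$

Gaussian concentration gives $\Pr(\|g[k]\|_2>\sqrt d+v)\le e^{-v^2/2}$ for $v\ge0$. So each term of the last sum has mean at most

$$\int_0^\infty2ve^{-(\tau+v)^2/2}\,dv\le2e^{-\tau^2/2}=2s/K.$$

Since $c\ge2$, we obtain $w\le\sqrt{cs}\,(\sqrt d+\tau+1)$. Take $r=\sqrt{2s}\le\sqrt{cs}$ in (13). The hypothesis makes $\sqrt{m-1}-w-r$ nonnegative, which proves the claim. □

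**Corollary 2.** *Fix $0<q\le1$. If $K\ge2s$, $s\to\infty$ and $d/\ln(K/s)\to\infty$, then (3) holds. The same formula holds when only the Euclidean inner norm is allowed.*

*Proof.* Take $\theta=1/2$. For each $\varepsilon>0$, Theorem 1 gives $m^\star>(1-\varepsilon)c_q(K/s)sd$ once $Cs^{-1/4}<1$. Theorem 2 gives a Euclidean design with $(1+o(1))c_q(K/s)sd$ rows. □

For $q=1$ and $\theta=1/2$, the upper bound is Stojnic's long-block threshold [10]. Corollary 2 shows that no dictionary and no inner norms improve on it. Some assumption on $d$ is needed for (3): keeping one direction in each block gives a scalar $\ell_q$ problem, which for fixed $q$ requires on the order of $s\ln(K/s)$ measurements [22].

### D. Necessary Recovery Condition for Block-Separable Convex Penalties

We now allow any penalty

$$f(\beta)=\sum_kf_k(\beta[k]),\qquad f_k:\mathbb R^d\to\mathbb R\ \text{convex}.\tag{14}$$

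The $f_k$ need not be symmetric or homogeneous. We say that $f$ *recovers* $\beta$ if $\beta$ is the unique minimizer of $f$ on $\beta+\ker\Phi$.

**Lemma 5.** *Suppose that a penalty (14) recovers every block $s$-sparse vector, with $s\ge1$. Then for each $\theta>1/2$ there are inner norms for which, with $q=1$, we have $P(T,\Phi)\le\theta$ whenever $|T|\le s$.*

*Proof.* The one-sided derivative $g_k(v)=\lim_{r\downarrow0}(f_k(rv)-f_k(0))/r$ is finite and sublinear. So $\nu_k(v)=g_k(v)+g_k(-v)$ is a seminorm. For $x\in\ker\Phi$ and $|T|\le s$, recovery gives $f(rx_T)\le f(-rx_{T^c})$. Subtract $f(0)$, divide by $r$, let $r\downarrow0$, and add the resulting inequalities for $x$ and $-x$:

$$\sum_{k\in T}\nu_k(x[k])\le\sum_{k\notin T}\nu_k(x[k]).\tag{15}$$

Suppose that $x\in\ker\Phi$ has $\nu_k(x[k])=0$ for all $k$. Then $\psi_k(r)=f_k(rx[k])$ is differentiable at $0$, and recovery of the zero vector gives $\sum_k\psi_k'(0)=0$. Recovery of $x_{\{k\}}$ shows that $\psi_k(1+r)+\sum_{l\ne k}\psi_l(r)$ is minimal at $r=0$. So the left derivative of $\psi_k$ at $1$ is at most $\psi_k'(0)$, and convexity gives $\psi_k(1)-\psi_k(0)\le\psi_k'(0)$. Summing over $k$ gives $f(x)\le f(0)$, hence $x=0$.

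By compactness, $\sum_k\nu_k(x[k])$ is therefore bounded away from zero on the unit sphere of $\ker\Phi$. By (15), the norms $\nu_k+\delta\|\cdot\|_2$ have the required property for small $\delta>0$. □

**Theorem 3.** *Let $s\ge2$, $K\ge2s$ and $d\ge1$. If some penalty (14) recovers every block $s$-sparse vector from $\Phi\in\mathbb R^{m\times Kd}$, then*

$$m\ge d\Big[4s\Big(1-\frac sK\Big)-22\sqrt{s\ln s}\Big].\tag{16}$$

*Proof.* Put $\Delta=\sqrt{8s\ln s}$. If $\Delta\ge s$, the right side of (16) is negative. So assume $\Delta<s$, which forces $s\ge27$. Keep $L=\min\{K,s^2\}\ge2s$ blocks and set

$$\pi=\frac{s-\Delta}L,\qquad u=\frac{1-\pi}\pi\ge1,\qquad\lambda_0=1+\frac1{\sqrt s},\qquad H=\lambda_0u.$$

Then $R=(\lambda_0+1)^2u/(\lambda_0^2u+1)$, so

$$4\ge R\ge(1+1/\lambda_0)^2(1-\pi)\ge\Big(4-\frac4{\sqrt s}\Big)\Big(1-\frac sL\Big).$$

Since $s/L\le s/K+1/s$, the number $\mu=(s-\Delta)R$ satisfies

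$$4s\ge\mu\ge4s(1-s/K)-4\Delta-4\sqrt s-4.\tag{17}$$

Take $\theta>1/2$ with $\rho<\lambda_0$, and use the norms of Lemma 5. Every set of size at most $s$ belongs to $\mathcal G$. Bernstein's inequality gives

$$\Pr(|T|\ge s)\le e^{-\Delta^2/(2s)}=s^{-4}.$$

Hence $\Pr(T\in\mathcal G)\ge1/2$. The event $T\cup\{k\}\notin\mathcal G$ forces $|T|\ge s$, so $L\mathcal I\le L^2s^{-4}\le1$.

These bounds do not depend on $\theta$. Apply Lemma 3 with $\lambda=\lambda_0/\rho$ and let $\theta\downarrow1/2$. This gives

$$\mu-m/d\le2\big[4(\sqrt s+1)+2\sqrt s\big]=12\sqrt s+8.$$

Together with (17),

$$m/d\ge4s(1-s/K)-4\Delta-16\sqrt s-12.$$

For $s\ge27$, the three subtracted terms total less than $22\sqrt{s\ln s}$. □

Separability cannot be removed from Theorem 3. The following observation uses an atomic norm in the sense of [23].

**Proposition 1.** *If the block spark of $\Phi$ exceeds $2s$, then every block $s$-sparse vector is recovered by the norm*

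$$f(z)=\min\Big\{\sum_{|T|=s}\|\Phi z^{(T)}\|_2:\ z=\sum_{|T|=s}z^{(T)},\ z^{(T)}\text{ supported on }T\Big\}.$$

*Proof.* The dictionary is injective on each support of size $s$, so the minimum is attained and $f$ is a norm. Let $\beta$ be block $s$-sparse and $y=\Phi\beta$. Then $f(\beta)\le\|y\|_2$. Suppose that $\Phi z=y$ and $f(z)\le\|y\|_2$. An optimal decomposition of $z$ attains equality in the Euclidean triangle inequality. Thus $\Phi z^{(T)}=\alpha_Ty$ for some $\alpha_T\ge0$ with sum $1$. Each $z^{(T)}-\alpha_T\beta$ is a kernel vector with at most $2s$ active blocks, so it vanishes. Hence $z=\beta$. □

A convex program that couples $s$ blocks at a time therefore works with $m=2sd$, although it has $\binom Ks$ terms. For $s=1$ this penalty is separable, so the constant $4$ is a feature of large $s$.

## III. Conclusion

We determined the least number of measurements for uniform mixed norm recovery, over all dictionaries and all inner norms, for each fixed outer exponent $0<q\le1$ when $s$ and $d/\ln(K/s)$ grow. In this regime the freedom in the inner norm considered in [1] brings no first-order gain over the best Euclidean design. The outer exponent does matter. For $K\gg s$, the number of measurements per active coefficient is $4$ at $q=1$ and about $2.155$ at $q=1/2$, and it reaches the block spark value $2$ only as $q\to0$. The lower bound $4$ applies to every finite block-separable convex penalty.

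Three questions remain: (1) the optimal inner norm for short blocks, such as dipoles with $d=3$, where our lower bounds hold but need not be sharp; (2) whether any $\ell_{p_1}$ norm with $p_1\ne2$ also attains (3); and (3) whether a convex penalty that couples a bounded number of blocks can approach the spark bound.

## References

[1] F. Afdideh, R. Phlypo, and C. Jutten, "Recovery guarantees for mixed norm $\ell_{p_1,p_2}$ block sparse representations," in *Proc. EUSIPCO*, 2016.

[2] Y. C. Eldar, P. Kuppinger, and H. Bölcskei, "Block-sparse signals: Uncertainty relations and efficient recovery," *IEEE Trans. Signal Process.*, vol. 58, no. 6, pp. 3042–3054, 2010.

[3] Y. C. Eldar and M. Mishali, "Robust recovery of signals from a structured union of subspaces," *IEEE Trans. Inf. Theory*, vol. 55, no. 11, pp. 5302–5316, 2009.

[4] A. Juditsky, F. Kılınç Karzan, A. Nemirovski, and B. Polyak, "Accuracy guaranties for $\ell_1$ recovery of block-sparse signals," *Ann. Statist.*, vol. 40, no. 6, pp. 3077–3107, 2012.

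[5] E. Elhamifar and R. Vidal, "Block-sparse recovery via convex optimization," arXiv:1104.0654, 2011.

[6] E. van den Berg and M. P. Friedlander, "Joint-sparse recovery from multiple measurements," arXiv:0904.2051, 2009.

[7] S. Negahban and M. J. Wainwright, "Simultaneous support recovery in high dimensions: Benefits and perils of block $\ell_1/\ell_\infty$-regularization," arXiv:0905.0642, 2009.

[8] Y. Traonmilin, R. Gribonval, and S. Vaiter, "A theory of optimal convex regularization for low-dimensional recovery," arXiv:2112.03540, 2021.

[9] M. Stojnic, F. Parvaresh, and B. Hassibi, "On the reconstruction of block-sparse signals with an optimal number of measurements," arXiv:0804.0041, 2008.

[10] M. Stojnic, "Block-length dependent thresholds in block-sparse compressed sensing," arXiv:0907.3679, 2009.

[11] U. Ayaz, S. Dirksen, and H. Rauhut, "Uniform recovery of fusion frame structured sparse signals," arXiv:1407.7680, 2014.

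[12] S. Dirksen and T. Ullrich, "Gelfand numbers related to structured sparsity and Besov space embeddings with small mixed smoothness," arXiv:1702.06781, 2017.

[13] R. Gribonval and M. Nielsen, "Sparse representations in unions of bases," *IEEE Trans. Inf. Theory*, vol. 49, no. 12, pp. 3320–3325, 2003.

[14] K. Ball, "An elementary introduction to modern convex geometry," in *Flavors of Geometry*, Cambridge Univ. Press, 1997.

[15] E. Mossel, R. O'Donnell, and K. Oleszkiewicz, "Noise stability of functions with low influences: Invariance and optimality," *Ann. of Math.*, vol. 171, pp. 295–341, 2010.

[16] R. O'Donnell, *Analysis of Boolean Functions*. Cambridge Univ. Press, 2014.

[17] Y. Chen, Q. Liu, and M. Zhandry, "Quantum algorithms for variants of average-case lattice problems via filtering," in *Proc. EUROCRYPT*, 2022.

[18] A. Chailloux and J.-P. Tillich, "The quantum decoding problem," in *Proc. TQC*, 2024.

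[19] R. Kaas and J. M. Buhrman, "Mean, median and mode in binomial distributions," *Statist. Neerlandica*, vol. 34, pp. 13–18, 1980.

[20] A. Cohen, W. Dahmen, and R. DeVore, "Compressed sensing and best $k$-term approximation," *J. Amer. Math. Soc.*, vol. 22, pp. 211–231, 2009.

[21] S. Foucart and H. Rauhut, *A Mathematical Introduction to Compressive Sensing*. Birkhäuser, 2013.

[22] S. Foucart, A. Pajor, H. Rauhut, and T. Ullrich, "The Gelfand widths of $\ell_p$-balls for $0<p\le1$," arXiv:1002.0672, 2010.

[23] V. Chandrasekaran, B. Recht, P. A. Parrilo, and A. S. Willsky, "The convex geometry of linear inverse problems," *Found. Comput. Math.*, vol. 12, pp. 805–849, 2012.
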